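# Metric Learning from Lazy Crowds in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, So and Vinayak showed that users who each compare at most $d$ pairs of items in $\mathbb R^d$ reveal nothing about their shared Mahalanobis distance, provided the items have generic pairwise relations. Almost every real item set has this property, but stored embeddings lie on a grid. We ask how much precision the impossibility needs. For $n$ items in dimension $d\gtrsim\log n$, generic pairwise relations become possible at $2\log_2 n\pm O(\log d)$ bits per coordinate, whereas $\log_2 n+1$ bits suffice for general linear position. We then determine how lazy the crowd can be at every precision. For almost all item sets on a grid there is a sharp per-user threshold, with three regimes. Below it nothing can be learned, and above it the metric is recovered exactly.

## 1 Introduction

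In the ideal point model (Coombs, 1950), each user favors whichever of two items lies nearer to a personal, unobserved ideal point. When all users measure nearness with the same Mahalanobis distance, their comparisons can be pooled to learn it (Xu and Davenport, 2020; Canal et al., 2022).

Wang, So and Vinayak (2024) found a limit to this pooling. For Lebesgue-almost every set of items in $\mathbb R^d$, a user who answers at most $d$ queries contributes nothing. To get below $d$ queries, they assume that the items cluster on low-dimensional subspaces.

Embeddings, however, are commonly quantized to a few bits per coordinate. The items then lie in $[N]^d$, where $[N]=\{0,\dots,N-1\}$, and a statement about Lebesgue-almost every item set says nothing about them. We therefore ask:

> *How many bits of precision does the impossibility result need, and how lazy can the crowd be when there are fewer?*

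**Contributions.** We work with $n$ items and continuous responses.

1. We determine the smallest grid that holds $n$ items with generic pairwise relations, up to a factor $d^2\,\mathrm{polylog}\,n$ (Section 3).
2. For almost all item sets in $[N]^d$, with $n$ between $d^{2+\eta}$ and quasi-polynomial in $d$, we show that the per-user threshold is $(1+o(1))\bar m$, where
$$\bar m=d\cdot\min\left\{\frac{\log(N\sqrt d)}{2\log(n/d)},\ \frac{\log(Nd^{3/2})}{2\log n},\ 1\right\}.\tag{1}$$
Below the threshold, every metric is consistent with the data (Section 4). Above it, $d(d+1)/2$ users determine the metric (Section 5).

For example, take $n=d^3$ and $N\approx d^{\,b}$.

| Precision | Comparisons per user, divided by $d$ |
|---|---|
| $0\le b\le 3/2$ | $(2b+1)/8$ |
| $3/2\le b\le 9/2$ | $(2b+3)/12$ |
| $b\ge 9/2$ | $1$ |

For fixed $N\ge3$ and superpolynomial $n$, the threshold is $o(d)$, even though the items have no subspace clusters. Our recovery result shows that suitable queries exist. It does not find them efficiently.

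### 1.1 Related work

Canal et al. (2022) introduced the linear reparametrization that we use. Generic pairwise relations were defined by Wang, So and Vinayak (2024). In the plane, the property says that all pairs have distinct slopes. The largest such subset of $[N]^2$ has size between $N^{2/3-o(1)}$ and $O(N^{4/5})$ (Erdős et al., 1992; Zhang, 1993).

Katznelson (1993) counts singular integer matrices in fixed dimension. Karingula and Lovett (2021) bound the singularity probability by $N^{-cd}$ in all dimensions, for an unspecified $c>0$. Our construction needs exponent one uniformly in $d$. We obtain it for discrete Gaussian entries by adapting the row-swapping method of Kahn, Komlós and Szemerédi (1995).

The closest work to our threshold is by Ferber, Sah, Sawhney and Zhu (2023). They determine when every $(1-\delta)d$ columns of a random sign matrix with $d$ rows are independent. Their threshold corresponds to the first term of (1) with two levels and $2m$ columns. We treat all precisions, including the middle regime. There the relevant sets have more than $d$ items and are always dependent, so the pairing of items is what matters. We also show that the dependencies determine the metric.

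Our impossibility proof adapts the least common denominator method of Rudelson and Vershynin (2008). Our recovery proof uses the level-set method of Halász (1977) and the collision counting behind the leftover hash lemma.

## 2 Preliminaries

**The ideal point model.** Let $X$ be the $d\times n$ matrix whose columns are the items $x_1,\dots,x_n$. Let $M\succ0$ be the unknown metric. A user with ideal point $u\in\mathbb R^d$ answers the query $(i,j)$ with
$$\|x_i-u\|_M^2-\|x_j-u\|_M^2=\langle x_ix_i^\top-x_jx_j^\top,M\rangle+\langle x_i-x_j,v\rangle,\qquad v=-2Mu .$$

**Designs and relations.** A *design* is the graph $G$ of queries put to one user. Write
$$W_G=\operatorname{span}\{e_i-e_j: ij\in G\}\subset\mathbb R^n,\qquad Q(z)=\sum_j z_jx_jx_j^\top .$$
A *relation* of $G$ is a nonzero $z\in W_G$ with $Xz=0$. The items have *generic pairwise relations* if the edge differences of every forest with at most $d$ edges are linearly independent. Equivalently, no design with at most $d$ edges has a relation.

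Part (ii) of the next lemma is the argument behind the impossibility result of Wang, So and Vinayak.

**Lemma 1.** *(i) If $z$ is a relation of $G$, the responses to $G$ determine $\langle Q(z),M\rangle$. (ii) If $G$ has no relation, the responses to $G$ are consistent with every $M'\succ0$.*

*Proof.* The responses determine, and are determined by, the functional $z\mapsto\langle Q(z),M\rangle+\langle Xz,v\rangle$ on $W_G$. This gives (i). If $X$ is injective on $W_G$, then there is a $v'$ with $\langle Q(z),M-M'\rangle=\langle Xz,v'-v\rangle$ on $W_G$. So $(M',v')$ gives the same responses. ∎

**Notation.** Throughout, $\ell=\log n$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to the nearest integer. Positive constants $c,C$ may change between lines. They are absolute in Section 3 and Appendix A. Elsewhere they may depend on the fixed parameters $\varepsilon,\eta,\kappa$ of Section 4.

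## 3 How many bits do generic pairwise relations need?

General linear position is possible with $N\le2n$. Following Erdős (see Roth, 1951), take the points $(t,t^2,\dots,t^d)$ modulo a prime between $n$ and $2n$. When $n$ is much larger than $d$, generic pairwise relations need twice as many bits.

**Theorem 2.** *Let $n>d\ge2$, and let $N_{\rm gen}$ be the least $N$ such that $[N]^d$ contains $n$ items with generic pairwise relations.*

*(a) $N_{\rm gen}\le Cn^2\log^3n$.*

*(b) If $d\ge3\log_2n+3$, then $N_{\rm gen}\ge c\,n^2/(d^2\log n)$.*

Part (a) is proved in Appendix A. For part (b), we find a direction along which many items are tied.

*Proof of (b).* We may assume $N\le n^2$. Let $k=\lceil3\log_2n\rceil+2\le d$. Draw $\alpha,\alpha'$ independently and uniformly from $\{0,1\}^k\times\{0\}^{d-k}$, and put $w=\alpha-\alpha'$.

For each pair of items, $\langle\alpha,x_i-x_j\rangle$ takes at most $kN$ values. By Cauchy–Schwarz, $\langle w,x_i-x_j\rangle=0$ with probability at least $1/(kN)$. Also $\Pr[w=0]=2^{-k}\le1/(2kN)$. Hence some $w\ne0$ ties at least $\binom n2/(2kN)$ pairs.

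Let $n_1,n_2,\dots$ be the sizes of its tie classes. A spanning forest of these classes has all its differences in $w^\perp$, so genericity forces $\sum_i(n_i-1)\le d-1$. Thus there are at most $\binom d2$ tied pairs, and $N\ge n^2/(2kd^2)$. ∎

## 4 An impossibility result on the grid

**Setting.** Fix $\varepsilon\in(0,1)$, $\eta>0$ and $\kappa>1$. Let $d\to\infty$ with
$$d^{2+\eta}\le n\le\exp\big((\log d)^\kappa\big),$$
and let $N=N(d)\ge3$ be arbitrary. The items are independent and uniform on $[N]^d$. "With high probability" means with probability tending to one.

Some lower bounds on $n$ and $N$ are unavoidable. Identifying $M$ needs more than $d^2/2$ items, and for $N=2$ the identity $t^2=t$ hides the diagonal of $M$.

**Theorem 3.** *With high probability, no design with at most $(1-\varepsilon)\bar m$ edges has a relation. In that case, the responses of any number of users to such designs are consistent with every Mahalanobis distance.*

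The proof is in Appendix B. To see informally where (1) comes from, consider integer vectors $z$ that lie in some $W_G$ with $m$ edges and have entries of size about $L$. The equation $Xz=0$ has probability about $(NL\sqrt d)^{-d}$, and there are about
$$\min\big\{(nL/d)^{2m},\ (n^2L/d)^m\big\}$$
such vectors. For $m<d/2$, the best choice is $L=1$. For $d/2<m<d$, it pays to raise $L$ until the pairs have distinct coefficients, at $L\approx d$. For $m>d$, every forest has a relation.

## 5 Exact recovery on the grid

**Theorem 4.** *In the setting of Section 4, with high probability there are $d(d+1)/2$ designs, each with at most $(1+\varepsilon)\bar m$ edges, whose responses determine $M$. The same designs work for every $M$ and all ideal points.*

Theorems 3 and 4 together give the threshold (1). The main step toward Theorem 4 is to express a prescribed vector through few comparisons. Call $t\in\mathbb Z^d$ *reachable* if $t=Xz$ for some $z\in W_G$, where $G$ has at most $\lceil\bar m\rceil+\varepsilon\bar m$ edges and uses only the first $\lfloor n/2\rfloor$ items.

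**Proposition 5.** *Each fixed $t\in\mathbb Z^d$ with $\|t\|_\infty<N$ is reachable with probability $1-o(1)$, uniformly in $t$.*

The proof is in Appendix C.

*Proof of Theorem 4.* Apply Proposition 5 with $\varepsilon/2$. Let $y,y'$ be two fresh items and let $t=y-y'$. By Markov's inequality, with high probability the first $\lfloor n/2\rfloor$ items are such that $t$ is reachable with conditional probability $1-o(1)$. Condition on these items, and fix a representation $t=Xz(t)$ for each reachable $t$.

Adding the query $(y,y')$ gives a design with at most $(1+\varepsilon)\bar m$ edges. By Lemma 1, its responses reveal the inner product of $M$ with
$$Q_{y,y'}=yy^\top-y'y'^\top-Q(z(t)).$$

Fix a symmetric matrix $\Delta$ with an entry $\Delta_{ab}\ne0$. Then $\langle\Delta,Q_{y,y'}\rangle$ equals $2\langle\Delta t,y'\rangle$ plus a function of $t$. We have
$$\Pr[(\Delta t)_a=0]\le1/N\le1/3,\qquad \Pr[|t_a|=N-1]=2/N^2\le2/9 .$$
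Given $t$, the coordinates of $y'$ are independent, and $y'_a$ is uniform on $N-|t_a|$ values. So with probability at least $\frac12\big(\frac49-o(1)\big)\ge\frac15$, the vector $t$ is reachable and $\langle\Delta,Q_{y,y'}\rangle\ne0$.

Now reveal $\lfloor n/4\rfloor$ disjoint pairs of the remaining items in turn. Until the matrices obtained span $\mathrm{Sym}(\mathbb R^d)$, each new pair enlarges their span with conditional probability at least $1/5$. Since $n/d^2\to\infty$, they span it with high probability. Keep a basis, and assign one user to each of its designs. ∎

**Remark 6.** This recovery does not come from subspace clusters. A cluster of dimension $r$ in the sense of Wang, So and Vinayak is spanned by its items and contains more than $2r$ of them. An $r$-dimensional subspace contains at most $N^r$ grid points. So such a cluster exists with probability at most $(n^2N^{-(d-r)})^r$. The sum of these bounds over $1\le r\le(1-\varepsilon)d$ tends to zero.

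## 6 Open problems

- **Finding the queries.** Can the designs of Theorem 4 be found efficiently? For prime $N$, a primitive integer relation reduces to a nonzero codeword of weight at most $2m$ in a random linear code with $d$ parity checks. This suggests computational hardness when $m$ is well below $d/2$.
- **The exact cost of genericity.** What is the correct dependence on $d$ in Theorem 2?
- **Other item distributions.** Which correlated distributions on the grid share the threshold (1)?

## Appendix A. Proof of Theorem 2(a)

Let $g_s(x)=e^{-\pi\|x\|^2/s^2}$ and $g_s(A)=\sum_{x\in A}g_s(x)$. Let $P_s$ be the distribution on integer vectors proportional to $g_s$. We use three standard facts, for a lattice $\Lambda$ of rank $r$ with successive minima $\lambda_1\le\dots\le\lambda_r$.

- By Poisson summation, $s^{-r}g_s(\Lambda)$ is nonincreasing in $s$. Also $s\le g_s(\mathbb Z)\le s(1+3e^{-\pi s^2})$ for $s\ge1$.
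- A scalar $\xi\sim P_s$ satisfies $\Pr[|\xi|>ts]\le2e^{-\pi t^2}$ (Banaszczyk, 1995).
- If $R\ge\lambda_r$, then $\Lambda$ has at most $\prod_i(6R/\lambda_i)$ points of norm at most $R$ (Henk, 2002).

Draw the entries of $X$ independently from $P_S$, where $S=C_1n^2\ell^{5/2}$. With probability at least $1-2n^{2-\pi}>0.4$, all entries have absolute value at most $S\sqrt\ell$. A translate of the items then lies in a grid of the required size. It suffices to show that the entries are bounded in this way and genericity fails with probability less than $0.4$.

**Reduction to hyperplanes.** If genericity fails, some forest $G$ with $k\le d$ edges is minimally dependent, so $X$ has rank $k-1$ on $W_G$. This includes the case of repeated items. Fix $G$. Let $V$ be its set of non-isolated vertices, and let $p=|V|\le2k$. Let $U\subset\mathbb R^V$ be the span of the indicators of its components. Then $U=W_G^\perp$ in $\mathbb R^V$, and $U$ has dimension $a=p-k$.

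The rows of $X$, restricted to $V$, have norm at most $R=S\sqrt{2d\ell}$. Together with $U$ they span a hyperplane $H\subset\mathbb R^V$. Call this event $E_H$, and consider only hyperplanes for which it is possible. The lattice $\Lambda=H\cap\mathbb Z^V$ then has successive minima $1\le\lambda_1\le\dots\le\lambda_{p-1}\le R$.

Let $q$ be the probability that one restricted row lies in $H$ and has norm at most $R$. The facts above give
$$q\le\frac1S,\qquad q\le\frac{(72d\ell)^k}{S\prod_i\lambda_i},\qquad q\le\frac{2s}{S}P_s(H)\quad\text{for }\sqrt\ell\le s\le S.\tag{2}$$
The first bound follows by conditioning on all but one coordinate. The third uses $g_s(\mathbb Z^V)\le2s^p$.

**Swapping rows.** For $1\le i\le k-1$, let $s_i$ be the least power of two that is at least $\sqrt\ell\,\lambda_{a+i}$. Let $j$ be the number of indices with $s_i\le S$, and call $(s_1,\dots,s_j)$ the *profile* of $H$. Draw $y_i\sim P_{s_i}$ on $\mathbb Z^V$ for $i\le j$, independently of each other and of $X$. Let $F_H$ be the event that these vectors lie in $H$ and are independent modulo $U$. We claim that
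$$\Pr[F_H]\ge c^j\prod_{i\le j}P_{s_i}(H).\tag{3}$$

Indeed, a subspace $H'\subset H$ of dimension $a+i-1$ misses some $w\in\Lambda$ with $\|w\|\le s_i$. Pairing $x$ with $-x$ gives
$$g_{s_i}\big((\Lambda\cap H')+w\big)\ge e^{-\pi}g_{s_i}(\Lambda\cap H').$$
Hence $P_{s_i}(H\setminus H')\ge cP_{s_i}(H)$. Applying this with $H'=\operatorname{span}(U,y_1,\dots,y_{i-1})$ proves (3).

Let $\nu(H)$ be the probability that $U$, the $y_i$ and the first $k-1-j$ rows span $H$. On $E_H\cap F_H$, some $k-1-j$ rows complete the span in this way, and the other rows lie in $H$ with norm at most $R$. Therefore
$$\Pr[E_H]\Pr[F_H]\le2^d\,\nu(H)\,q^{d-k+1+j}.$$
By (2) and (3),
$$\Pr[E_H]\le C^d\,\nu(H)\,S^{-(d-k)}\;q\prod_{i\le j}\frac{s_i}S\le C^d\,\nu(H)\,S^{-d}(d\ell^{3/2})^k .$$
For the last step, extend the product to all $i\le k-1$, which only increases it. The successive minima then cancel against the second bound in (2).

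**Summing.** The values $\nu(H)$ sum to at most one over hyperplanes with a given profile. There are at most $(C\log S)^k$ profiles and at most $n^{2k}/k!$ forests with $k$ edges. Since $\sum_kd^k/k!\le e^d$, the total probability is at most
$$\big(Cn^2\ell^{3/2}(\log S)/S\big)^d.$$
This is less than $0.4$ when $C_1$ is large. ∎

## Appendix B. Proof of Theorem 3

### B.1 A Fourier bound

If $\omega$ is uniform on $[q]$ with $q\ge2$, then
$$|\mathbb Ee^{2\pi it\omega}|\le\exp\big(-\tfrac13\min(1,q\|t\|_{\mathbb T})^2\big).\tag{4}$$
To check this, take $|t|\le1/2$ and let $\omega'$ be an independent copy of $\omega$. For $q|t|\le1/2$, the squared modulus is $1-2\mathbb E\sin^2(\pi t(\omega-\omega'))\le1-q^2t^2$. Otherwise the modulus is at most $1/(q\sin(\pi/2q))\le2^{-1/2}$.

Let $\xi$ be uniform on $[N]^n$, like a row of $X$. Define
$$\rho(z)=\Pr[\langle\xi,z\rangle=0],\qquad\Psi(w)=\sum_j\min(1,N\|w_j\|_{\mathbb T})^2 .$$
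By (4), $|\mathbb Ee^{2\pi i\langle\xi,w\rangle}|\le e^{-\Psi(w)/3}$. Esseen's inequality (1966) then gives, for an absolute constant $C_0$ and every $T>0$,
$$\sup_b\Pr\big[|\langle\xi,z\rangle-b|\le1/T\big]\le\frac{C_0}T\int_0^Te^{-\Psi(\theta z)/3}\,d\theta.\tag{5}$$

Put $m=\lfloor(1-\varepsilon)\bar m\rfloor$ and $\rho_0=n^{-3/\varepsilon}$. Note that $\ell^{O(d)}=d^{o(d)}$.

### B.2 Relations with small $\rho$

If a design with at most $m$ edges has a relation, it contains a minimally dependent forest with $k\le m$ edges. Some $k-1$ rows of $X$ determine the relation $z$ of this forest up to scale. Given those rows, the others annihilate $z$ with probability $\rho(z)^{d-k+1}$.

Take a union bound over forests and sets of rows. The probability that such a relation exists with $\rho(z)<\rho_0$ is at most $d\,n^{2d}2^d\rho_0^{\varepsilon d}=o(1)$. It remains to exclude relations with $\rho(z)\ge\rho_0$.

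### B.3 The structure of the remaining relations

Let $\bar X=X-\mathbb EX$, and let $\sigma_N\asymp N$ be the standard deviation of an entry. Vectors in $W_G$ have coordinate sum zero, so $Xz=\bar Xz$ for them.

We apply the two-sided singular value bound for subgaussian matrices (Vershynin, 2018, Theorem 4.6.1), with a union bound over supports. With high probability, for every $s$ and every $z$ with at most $s$ nonzero entries,
$$\big|\,\|\bar Xz\|/\sigma_N-\sqrt d\,\|z\|\,\big|\le C\sqrt{s\ell}\,\|z\|.\tag{6}$$

Let $s_0=\lfloor cd/\ell\rfloor$ with $c$ small. Split a unit vector as $z=z^{\rm head}+z^{\rm tail}$, where the head holds the $s_0$ entries of largest magnitude. If $z$ is a relation of a design with at most $m$ edges, then (6) gives
$$\tfrac12\sqrt d\,\|z^{\rm head}\|\le C\sqrt{d\ell}\,\|z^{\rm tail}\|.$$
So $\|z^{\rm tail}\|^2\ge c_1/\ell$ for a constant $c_1$. Call a unit vector with this property *spread*.

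**Lemma 7.** *If $z$ is spread and $\rho(z)\ge\rho_0$, then some multiple $w=Tz$ satisfies*
$$T\ge c\sqrt{d/\ell},\quad NT\le n^C,\quad\Psi(w)\le C\ell,\quad\sup_b\Pr\big[|\langle\xi,w\rangle-b|\le1\big]\le\frac{C\sqrt\ell}{NT}.\tag{7}$$

*Proof.* Define $\tau=O(\ell)$ by $C_0e^{-\tau/3}=\rho_0/2$. Let $\theta_0=\sqrt{s_0}/2$ and
$$T=\inf\{\theta\ge\theta_0:\Psi(\theta z)\le\tau\}.$$
Tail entries have magnitude at most $s_0^{-1/2}$. So for $0\le\theta\le\theta_0$,
$$\Psi(\theta z)\ge(c_1/\ell)\min(s_0,N^2\theta^2).$$
Since $c_1s_0/\ell>\tau$ for large $d$, every $\theta\in[0,T)$ satisfies
$$e^{-\Psi(\theta z)/3}\le e^{-cN^2\theta^2/\ell}+e^{-\tau/3}.$$

For any finite $T'\le T$, the left side of (5) at $T'$ is therefore at most $C\sqrt\ell/(NT')+\rho_0/2$. It is also at least $\rho_0$, so it is at most $2C\sqrt\ell/(NT')$. It follows that $T$ is finite and $NT\le2C\sqrt\ell/\rho_0$. Taking $T'=T$ and using the continuity of $\Psi$ gives (7). ∎

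### B.4 Counting

Let $\mathcal W$ be the set of vectors $w$ that lie in $W_G$ for some forest $G$ with $m$ edges and satisfy (7) with $T=\|w\|$. This set does not depend on $X$. Since smaller forests extend to forests with $m$ edges, it suffices to show that with high probability no $w\in\mathcal W$ has $Xw=0$.

Give each $w\in\mathcal W$ a *label* with three parts:

1. the least power of two $L\ge1$ with $\|w\|\le L\sqrt d$;
2. the nearest integer vector $[w]$;
3. the indices $j$ with $\|w_j\|_{\mathbb T}\ge1/N$, and the value $\lfloor Nw_j\rfloor$ at each of them.

Since $\Psi(w)\le C\ell$, there are $O(\ell)$ indices in part 3. So part 3 has $n^{O(\ell)}\le e^{O(d)}$ possible values. For the same reason, two vectors with the same label are within distance $C\sqrt\ell/N$.

For fixed $L$, we count the choices of $[w]$ in two ways. Both use the fact that a ball of radius $r$ in $\mathbb R^s$ has at most $(C+Cr/\sqrt s)^s$ integer points, and the inequality $(d/m)^m\le e^d$.

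- The vector $[w]$ has at most $2m$ nonzero entries and norm at most $2L\sqrt d$. This gives at most $\binom n{2m}(CL\sqrt{d/m})^{2m}\le e^{O(d)}(nL/d)^{2m}$ choices.
- There are at most $n^{2m}/m!$ forests $G$. The ball of radius $L\sqrt d$ in $W_G$ has a $\sqrt d$-net of size $(3L)^m$. The vector $[w]$ is supported on the non-isolated vertices of $G$ and lies within $2\sqrt d$ of a net point. This gives at most $e^{O(d)}(n^2L/d)^m$ choices.

Fix a representative $w^*\in\mathcal W$ of each label. Suppose that (6) holds and $Xw=0$ for some $w$ with the same label as $w^*$. Then
$$\|Xw^*\|=\|\bar X(w^*-w)\|\le C\ell\sqrt d.$$
This ball is covered by $(C\ell)^d$ unit cubes. The rows of $X$ are independent, and $\|w^*\|\ge cL\sqrt{d/\ell}$. So by (7), $Xw^*$ lies in the ball with probability at most $\ell^{O(d)}(NL\sqrt d)^{-d}$.

The total contribution of scale $L$ is thus at most
$$\ell^{O(d)}\min\big\{(nL/d)^{2m},(n^2L/d)^m\big\}\,(NL\sqrt d)^{-d}.$$
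This expression is a power of $L$ on $[1,d]$ and decreases for $L\ge d$. So it is largest at $L=1$ or $L=d$. By (1), its value at either point is at most $\ell^{O(d)}d^{-\varepsilon d/2}$. Summing over the $O(\ell)$ scales gives $o(1)$.

This proves the first statement of Theorem 3. The second follows from Lemma 1(ii). ∎

## Appendix C. Proof of Proposition 5

Suppose first that $\bar m=d$. The difference of a fresh pair of items avoids any given proper subspace with probability at least $2/3$. So with high probability some $d$ differences among the first $\lfloor n/2\rfloor$ items span $\mathbb R^d$, and every $t$ is reachable.

From now on $\bar m<d$, which implies $N\le n^2$. There are two cases.

- **Case I:** $N\le n/d^{3/2}$. The first term of (1) is the minimum. Put $L=1$.
- **Case II:** $N>n/d^{3/2}$. The second term is the minimum, and $N\ge\sqrt d$. Put $L=d$.

Let $B=NL\sqrt d$. Take two disjoint pools of $n_1=\lfloor n/4\rfloor$ items from the first $\lfloor n/2\rfloor$. With $\lceil\bar m\rceil$ comparisons in the first pool, we reach a large subset of a box. With $\varepsilon\bar m$ comparisons in the second, we move from that subset to $t$.

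### C.1 Anti-concentration

**Lemma 8.** *Suppose $z\in\mathbb Z^n$ has a set of $r$ nonzero entries, $1\le r\le4d$, among which no value occurs more than $g$ times. Then $\rho(z)\le Cg\ell^3/(Nr^{3/2})$.*

*Proof.* Let $\tau=\lceil12\ell\rceil$. If $r\le1000\tau^2$, the bound follows from $\rho(z)\le1/N$. Otherwise, take $\tau+1$ disjoint groups of $r'=\lfloor r/(\tau+1)\rfloor$ of these entries. By Fourier inversion and (4),
$$\rho(z)\le n^{-4}+\big|\{\theta\in\mathbb R/\mathbb Z:\Psi(\theta z)\le\tau\}\big|.$$
If $\Psi(\theta z)\le\tau$, then at most $\tau$ of its terms equal one. So for some group $J$, the point $\theta$ lies in the closed set
$$A_J=\Big\{\theta:\sum_{j\in J}\|z_j\theta\|_{\mathbb T}^2\le\tau/N^2\Big\}.$$

Let $K=\lfloor N\sqrt{r'/\tau}/10\rfloor\ge1$. By the triangle inequality, $\sum_{j\in J}\|z_j\theta\|_{\mathbb T}^2\le r'/100$ on the $K$-fold sumset of $A_J$. On that sumset, therefore,
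$$f(\theta):=\sum_{j\in J}\cos(2\pi z_j\theta)\ge r'/2.$$
Since $\int f=0$, $f\ge-r'$ and $\int f^2\le gr'$, the sumset has measure at most $\min(2/3,\,4g/r')$.

Nonempty closed subsets of the circle satisfy $|A+A'|\ge\min(1,|A|+|A'|)$ (Macbeath, 1953). Hence
$$|A_J|\le\frac{4g}{r'K}\le\frac{Cg\tau^2}{Nr^{3/2}}.$$
Sum over the groups, and note that $n^{-4}\le1/(Nr^{3/2})$. ∎

### C.2 Reaching a large set

Let $m_0=\lceil\bar m\rceil\le d$. Define a family $\mathcal Z$ of vectors supported on the first pool. In Case I, the nonzero entries are $m_0$ copies each of $1$ and $-1$. In Case II, they are $\pm1,\dots,\pm m_0$, each appearing once. Pairing opposite entries places each $z\in\mathcal Z$ in some $W_G$ with $m_0$ edges.

In Case I, $|\mathcal Z|\ge e^{-O(d)}(n/d)^{2m_0}$, and in Case II, $|\mathcal Z|\ge e^{-O(d)}n^{2m_0}$. By (1), $|\mathcal Z|\ge e^{-O(d)}B^d$ in both cases.

**Lemma 9.** *With high probability, the set $\mathcal S=\{Xz:z\in\mathcal Z,\ \|Xz\|_\infty\le B\sqrt\ell\}$ has at least $\ell^{-O(d)}B^d$ elements.*

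*Proof.* Fix $z\in\mathcal Z$. We first show that
$$\sum_{z'\in\mathcal Z}\rho(z-z')^d\le\ell^{O(d)}\big(1+|\mathcal Z|B^{-d}\big).\tag{8}$$
In Case I, let $r$ be the number of nonzero entries of $z-z'$. In Case II, let $r$ be the number of its distinct nonzero values. If $r>d/\ell$, then Lemma 8, with $g=r$ or $g=1$ respectively, gives $\rho(z-z')\le\ell^{O(1)}/B$. These terms account for the second summand in (8).

It remains to treat $r\le d/\ell$. In Case I there are at most $(2n+1)^{d/\ell}=e^{O(d)}$ such terms.

In Case II, the term $z'=z$ contributes one. Fix $1\le r\le d/\ell$. The nonzero entries of $z'$ are distinct, so at most $r$ of them lie outside the support of $z$. Their positions and values can be chosen in $e^{O(d)}$ ways. The set of nonzero values of $z-z'$ can be chosen in at most $2^{4d}$ ways. Its entries on the support of $z$ can then be chosen in at most $(r+1)^{2d}$ ways. By Lemma 8, these terms contribute at most
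$$\ell^{O(d)}\,r^{2d}\,(Nr^{3/2})^{-d}=\ell^{O(d)}(\sqrt r/N)^d\le\ell^{O(d)},$$
because $N\ge\sqrt d$. Summing over $r$ proves (8).

By (8) and Markov's inequality, with high probability at most $\ell^{O(d)}|\mathcal Z|^2B^{-d}$ ordered pairs satisfy $Xz=Xz'$.

Each $z\in\mathcal Z$ has coordinate sum zero and norm at most $L\sqrt{2d}$. Hoeffding's inequality gives $\Pr[\|Xz\|_\infty>B\sqrt\ell]\le2d/n$. So with high probability at least half of $\mathcal Z$ maps into the box. Cauchy–Schwarz now gives the lemma. ∎

### C.3 Hitting a large set

**Lemma 10.** *Fix a set $\mathcal T\subset\mathbb Z^d\cap[-2B\sqrt\ell,2B\sqrt\ell]^d$ with $|\mathcal T|\ge\ell^{-O(d)}B^d$. With probability $1-o(1)$, uniformly in $\mathcal T$, some element of $\mathcal T$ is a linear combination of at most $\varepsilon\bar m$ differences from the second pool.*

*Proof.* Let $L'=L\lceil\ell^2\rceil$ and $\sigma=NL'$. Let $h\ge2$ be least with $N^{h-1}\ge L'$. In both cases $h=O(\log\ell)$. Put $k=\lfloor\varepsilon\bar m/h\rfloor$. Since $\bar m\ge d\log d/(4\ell)$ and $\log\ell=O(\log\log d)$,
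$$d/k=o(\ell),\qquad d\log\ell=o(k\ell).\tag{9}$$

*Blocks.* A *block* is the following combination of $h$ differences, formed from $2h$ separate items:
$$\zeta=\sum_{i=0}^{h-2}N^i(y_i-y_i')+L'(y_{h-1}-y_{h-1}').$$
Its coordinates are independent, centered and bounded by $2\sigma$. Each is the difference of two independent copies of $\omega_1+L'\omega_2$, where $\omega_1$ and $\omega_2$ are independent and uniform on $[N^{h-1}]$ and $[N]$. So its characteristic function $\Phi(\theta)$ is nonnegative. Apply (4) to $\omega_2$ when $|\theta|\le1/(2L')$, and to $\omega_1$ otherwise. This gives
$$\Phi(\theta)\le\exp\big(-c\min(1,\sigma^2\theta^2)\big)\qquad\text{for }|\theta|\le1/2 .$$

Let $p_j$ be the mass function of one coordinate of a sum of $j$ independent blocks. For $j\ge k/2$, Fourier inversion gives
$$|p_j(s)-p_j(s')|\le2\pi|s-s'|\int_{-1/2}^{1/2}|\theta|\,\Phi(\theta)^j\,d\theta\le\frac{C|s-s'|}{k\sigma^2}.\tag{10}$$
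Here we used $\log(k\sigma^2)=O(\ell)=o(k)$.

Since $\Phi\ge0$, the function $p_k$ is largest at zero. Chebyshev's inequality then gives $p_k(0)\ge c/(\sigma\sqrt k)$. By (9), $B\sqrt\ell=o(\sigma\sqrt k)$. So (10) yields
$$p_k(s)\ge\frac c{\sigma\sqrt k}\qquad\text{for }|s|\le2B\sqrt\ell.\tag{11}$$
Let $Z$ be a sum of $k$ independent blocks. By (11), $P:=\Pr[Z\in\mathcal T]\ge\ell^{-O(d)}$.

*Conditioning on some blocks.* Let $F=\mathbf 1\{Z\in\mathcal T\}/P$. Let $F_j$ be its conditional expectation given $j$ of the blocks, whose sum we call $Z^{(j)}$. Then $F_j$ is a convex combination, over $s\in\mathcal T$, of the products
$$\prod_{a=1}^d\frac{p_{k-j}(s_a-Z^{(j)}_a)}{p_k(s_a)} .$$
The factors are independent and have mean one. For $j\le k/2$, (10) and (11) bound the variance of each factor by $Cj/k$. Hence
$$\mathbb EF_j^2\le e^{Cjd/k}\quad\text{for }j\le k/2,\qquad\mathbb EF_j^2\le1/P\quad\text{for all }j .$$

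*Second moment.* From the second pool, form $k$ lists of $R=\lfloor n_1/(2hk)\rfloor$ blocks, all on disjoint items. Then $R\ge cn/d\ge\sqrt n$. Let $Y$ be the average of $F$ over all $R^k$ ways of selecting one block from each list. We have $\mathbb EY=1$.

Two independent uniform selections agree in $\mathrm{Bin}(k,1/R)$ lists. If they agree in $j$ lists, the product of their values of $F$ has expectation $\mathbb EF_j^2$. Therefore
$$\mathbb EY^2\le\big(1+e^{Cd/k}/R\big)^k+2^kR^{-k/2}/P .$$
By (9), $ke^{Cd/k}/R\le d^2n^{-1+o(1)}\to0$, so the first term tends to one. The second term is at most $\exp(-ck\ell+O(d\log\ell))$, which tends to zero by (9).

Chebyshev's inequality gives $Y>0$ with probability $1-o(1)$. Some selection then has its sum in $\mathcal T$, and it uses $hk\le\varepsilon\bar m$ differences. ∎

To finish the proof of Proposition 5, condition on a first pool for which Lemma 9 holds. Since $\|t\|_\infty<N\le B$, Lemma 10 applies to $\mathcal T=t-\mathcal S$. With probability $1-o(1)$, the vector $t$ is then a combination of at most $m_0+\varepsilon\bar m$ differences. ∎
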